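\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EM}{E_{\mathrm{M}}}
\newcommand{\ES}{E_{\mathrm{S}}}
\DeclareMathOperator{\sgn}{sign}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{A Note on How Much Momentum Muon Tolerates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the worst-case gradient norm of the two optimizers studied by \citet{li2025note}: Muon, and spectral descent, which multiplies Muon's step by the nuclear norm of the momentum. The objective is $L$-smooth in the spectral norm, the noise has bounded Frobenius variance, orthogonalization is exact, and the momentum starts at zero. The bounds cover every horizon, batch size, constant momentum $\beta$ and constant step size $\eta$, with $\eta\le 1/L$ for spectral descent. The lower bounds need at least two columns and a number of rows that grows polynomially with the number of samples. Both methods have a noise term that blows up as $\beta\to1$, which Euclidean SGD with momentum does not have. At a fixed batch size, the worst-case noise floor vanishes if and only if $\eta^{4/3}\ll1-\beta\ll1$ for Muon, and if and only if $\eta^{2}\ll1-\beta\ll1$ for spectral descent.
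\end{abstract}

\section{Introduction}
Muon \citep{jordan2024muon} trains a weight matrix by stepping along its orthogonalized momentum. We study it on the problem
\begin{equation}
\min_{X\in\RR^{m\times n}} f(X)=\E_\xi[F(X,\xi)],\qquad m\ge n.
\end{equation}
Fix a batch size $b$ and a momentum $\beta\in[0,1)$, and put $\alpha=1-\beta$. Starting from $X_1$ and $B_0=0$, the iteration is
\begin{equation}\label{eq:scheme}
\begin{aligned}
&G_t\leftarrow\frac1b\sum_{i=1}^b\nabla F(X_t,\xi_{t,i}),\\
&B_t\leftarrow\beta B_{t-1}+\alpha G_t,\\
&O_t\leftarrow U_tV_t^\top,\quad\text{where $B_t=U_tS_tV_t^\top$ is the reduced SVD},\\
&X_{t+1}\leftarrow X_t-v_tO_t.
\end{aligned}
\end{equation}
The samples are i.i.d. The SVD keeps only the nonzero singular values, and $O_t=0$ if $B_t=0$. Following \citet{li2025note}, we consider two step lengths:
\begin{equation}
v_t=\eta\quad\text{(Muon)},\qquad\qquad v_t=\eta\|B_t\|_*\quad\text{(spectral descent)}.
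\end{equation}
The second gives steepest descent in the spectral norm \citep{bernstein2024old}.

Let $L$ be the smoothness constant, $R$ the initial gap and $\sigma^2$ the noise variance, and put $\nu=\sigma\sqrt{n/b}$. For spectral descent, \citet[Theorem 3.1]{li2025note} bound the mean squared gradient norm by $\mathcal O(R/T+\nu^2)$. Their step size condition contains the factor $\sqrt{1-2\beta}$, so it covers only $\beta<1/2$. In their Remark 3.1 they point out that the better analysis of \citet{ghadimi2020single} seems confined to the vector case. For Muon, the usual argument, which goes back to \citet{cutkosky2020momentum}, bounds the mean gradient norm by
\begin{equation}\label{eq:standard}
\mathcal O\Big(\frac{R}{\eta T}+\nu\sqrt\alpha+\frac{L\eta}{\alpha}\Big)
\end{equation}
plus an initialization term; see \citet{shen2025convergence}. Both guarantees deteriorate when the momentum is large. We ask how much of this deterioration is real.

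The answer is given by the two quantities
\begin{align}
\EM&=\frac{R}{\eta T}+\nu\sqrt\alpha+\sqrt{\frac{LR}{\alpha T}}+\frac{L\eta}{\sqrt\alpha}+\frac{(L\eta)^{2/3}\nu^{1/3}}{\sqrt\alpha},\label{eq:EM}\\
\ES^2&=\frac{R}{\eta T}+\nu^2\alpha+\frac{LR}{\alpha T}+\frac{(L\eta)^2\nu^2}{\alpha}.\label{eq:ES}
\end{align}
Assume spectral smoothness and bounded Frobenius variance. We prove that the worst case of $\E\min_{t\le T}\|\nabla f(X_t)\|_*$ is of order $\min\{\sqrt{LR},\EM\}$ for Muon. For spectral descent with $\eta\le1/L$ it is of order $\min\{\sqrt{LR},\ES\}$. The upper bounds hold in all dimensions, and the lower bounds hold for $n\ge2$ and $m\ge2n(bT)^2$.

The last terms of \eqref{eq:EM} and \eqref{eq:ES} are the main point. The bound \eqref{eq:standard} needs $\alpha\gg\eta$ in order to vanish, whereas the true requirement for Muon is $\alpha\gg\eta^{4/3}$. For spectral descent, the noise floor stays within the $\mathcal O(\nu^2)$ of Li and Hong exactly when $\eta=\mathcal O(\sqrt{1-\beta}/L)$. The obstacle in their remark is also real. For $n=1$, spectral descent is SGD with momentum, and its floor is bounded uniformly in $\beta$. For $n=2$ the floor already grows like $1/(1-\beta)$.

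The closest lower bounds that we know concern the best possible tuning. \citet{tao2026muon} show that no constant pair $(\eta,\beta)$ lets Muon beat the tuned rate $T^{-1/4}$. \citet{hubler2026free} and \citet{zhang2026tight} show that this rate and its dimension factor are optimal for broad classes of algorithms. For tuned spectral descent, a batch-free $T^{-1/4}$ rate is contained in \citet{gruntkowska2025error}. These results concern the minimum of the error over $(\eta,\beta)$, whereas we determine the error at every $(\eta,\beta)$. The difference matters when bounds like \eqref{eq:standard} are used to predict the effect of hyperparameters, as in \citet{shulgin2026deriving}. Ideas that we borrow are credited where they are used.

\section{Worst-case error of Muon}\label{sec:muon}

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms, and $|\cdot|$ for the Euclidean norm of a vector. The symbols $\lesssim$, $\gtrsim$ and $\mathcal O$ hide absolute constants only. Given $L,R>0$ and $\sigma\ge0$, we assume that for all $X,Y$,
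\begin{equation}\label{eq:ass}
\begin{aligned}
&\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|, && f(X_1)-\inf f\le R,\\
&\E\nabla F(X,\xi)=\nabla f(X), && \E\|\nabla F(X,\xi)-\nabla f(X)\|_F^2\le\sigma^2.
\end{aligned}
\end{equation}
Put $g_t=\nabla f(X_t)$ and $u_t=\|B_t\|_*$, with $u_t=v_t=0$ for $t\le0$. By induction, all these variables have finite second moments. The descent inequality $f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\frac L2\|Y-X\|^2$ gives
\begin{equation}\label{eq:descent}
\|g_1\|_*\le\sqrt{2LR},\qquad \sum_{t=1}^Tv_t\langle g_t,O_t\rangle\le R+\frac L2\sum_{t=1}^Tv_t^2.
\end{equation}
We abbreviate $\rho=R/(\eta T)$, $\lambda=L\eta/\alpha$ and $\bar\nu=\nu\sqrt\alpha$, so that
\begin{equation}\label{eq:short}
\EM=\rho+\bar\nu+\sqrt{\lambda\rho}+\sqrt\alpha\,\lambda+\lambda^{2/3}\bar\nu^{1/3},\qquad
\ES^2=\rho+\bar\nu^2+\lambda\rho+\lambda^2\bar\nu^2.
\end{equation}
Finally, let $\theta_k=1-\beta^k$. Since $\beta^k\le1/(1+\alpha k)$, we have
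\begin{equation}\label{eq:theta}
\frac1{\theta_k}\le1+\frac1{\alpha k}.
\end{equation}
The lemmas of this section apply to both step lengths unless stated otherwise.

We begin with the upper bound. The usual argument compares $g_t$ with $B_t$, which averages about $1/\alpha$ gradients. We compare it with an average over a window whose length we are free to choose.

\begin{lemma}\label{lem:window}
For $1\le k\le t$ there is a random variable $Z_{t,k}\ge0$ with $\E Z_{t,k}^2\le\nu^2\alpha/\theta_k\le\nu^2(\alpha+1/k)$ such that, with $e_{t,k}=Z_{t,k}+L\sum_{j=1}^{k-1}v_{t-j}$,
\begin{equation}\label{eq:window}
\langle g_t,O_t\rangle\ge\frac{u_t-\beta^ku_{t-k}}{\theta_k}-e_{t,k},\qquad
\|g_t\|_*\le\frac{u_t+u_{t-k}}{\theta_k}+e_{t,k}.
\end{equation}
\end{lemma}
\begin{proof}
Unrolling $k$ steps of the momentum recursion gives
\[
\bar G:=\frac{B_t-\beta^kB_{t-k}}{\theta_k}=\sum_{j=0}^{k-1}\pi_jG_{t-j},\qquad \pi_j=\frac{\alpha\beta^j}{\theta_k}.
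\]
The weights sum to one, so $\sum_j\pi_j^2\le\alpha/\theta_k$. Let $Z_{t,k}=\|\sum_j\pi_j(G_{t-j}-g_{t-j})\|_*$. Martingale differences are orthogonal and $\|\cdot\|_*^2\le n\|\cdot\|_F^2$, which yields the bound on $\E Z_{t,k}^2$. Smoothness gives $\|\bar G-g_t\|_*\le e_{t,k}$. Both inequalities follow, since $\langle B_t,O_t\rangle=u_t$ and $\|O_t\|\le1$.
\end{proof}

The first inequality in \eqref{eq:window} telescopes and will bound the momentum. It is a windowed form of the energy argument of \citet{maddison2018hamiltonian} and \citet{chen2024lion}. The second inequality converts a bound on the momentum into a bound on the gradient, in the manner of Landau's inequality between derivatives. For a nonnegative random sequence, write $[a]_p=(\frac1T\sum_{t=1}^T\E a_t^p)^{1/p}$, and let $[g]_p$ refer to the sequence $\|g_t\|_*$.

\begin{lemma}\label{lem:landau}
Let $T\ge1/\alpha$ and $p\in\{1,2\}$. For every integer $1\le N\le1+1/\alpha$,
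\[
[g]_p\le\Big(1+\frac1{\alpha N}\Big)\big(2[u]_p+\bar\nu\big)+L(N-1)[v]_p+\sqrt{2\lambda\rho}.
\]
\end{lemma}
\begin{proof}
For $t\ge N$, use the second inequality of \eqref{eq:window} with $k=N$. For $t<N$, use $\|g_t\|_*\le\sqrt{2LR}+L\sum_{j=1}^{N-1}v_{t-j}$. Now apply Minkowski's inequality and \eqref{eq:theta}, noting that delaying $u$ or $v$ does not increase $[\cdot]_p$. The variables $Z_{t,N}$ contribute at most $\bar\nu/\sqrt{\theta_N}\le\bar\nu/\theta_N$. The term $\sqrt{2LR}$ occurs for at most a fraction $1/(\alpha T)\le1$ of the indices. It therefore contributes at most $\sqrt{2LR/(\alpha T)}=\sqrt{2\lambda\rho}$.
\end{proof}

\begin{theorem}\label{thm:muon-up}
Under \eqref{eq:ass}, Muon with any $\eta>0$, $\beta\in[0,1)$ and $b\ge1$ satisfies
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(X_t)\|_*\lesssim\EM\qquad\text{for }T\ge1/\alpha.
\]
For every $T\ge1$, it satisfies $\E\min_{t\le T}\|\nabla f(X_t)\|_*\lesssim\min\{\sqrt{LR},\EM\}$.
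\end{theorem}
\begin{proof}
Let $T\ge1/\alpha$ and $\tau=1+\lfloor(\nu/(L\eta))^{2/3}\rfloor$. Apply Lemma~\ref{lem:window} with $k=k_t=\min\{t,\tau\}$. For $t<\tau$ we have $u_{t-k_t}=u_{t-\tau}=0$ and $\theta_t\le\theta_\tau$. Hence
\[
\sum_{t=1}^T\big(\langle g_t,O_t\rangle+e_{t,k_t}\big)\ge\sum_{t=1}^T\frac{u_t-\beta^\tau u_{t-\tau}}{\theta_\tau}\ge\sum_{t=1}^Tu_t.
\]
Moreover, $\E e_{t,k_t}\le\nu(\sqrt\alpha+\tau^{-1/2}+t^{-1/2})+L\eta(\tau-1)$, and $\frac1T\sum_tt^{-1/2}\le2/\sqrt T\le2\sqrt\alpha$. Combining these with \eqref{eq:descent}, we get
\[
[u]_1\le\rho+\frac{L\eta}2+3\bar\nu+2(L\eta\nu^2)^{1/3}\le3\mu,\qquad
\mu:=\rho+\alpha\lambda+\bar\nu+\lambda^{1/3}\bar\nu^{2/3}.
\]
Lemma~\ref{lem:landau} with $N=\lceil\alpha^{-1}\min\{1,\sqrt{\mu/\lambda}\}\rceil$ now gives
\[
[g]_1\lesssim\mu+\sqrt{\lambda\mu}\le\mu+\sqrt{\lambda\rho}+\sqrt\alpha\,\lambda+\sqrt{\lambda\bar\nu}+\lambda^{2/3}\bar\nu^{1/3}.
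\]
Both $\lambda^{1/3}\bar\nu^{2/3}$ and $\sqrt{\lambda\bar\nu}$ lie between $\bar\nu$ and $\lambda^{2/3}\bar\nu^{1/3}$, so $[g]_1\lesssim\EM$. The second claim follows because $\|g_1\|_*\le\sqrt{2LR}$, and because $\EM\ge\sqrt{LR}$ when $T<1/\alpha$.
\end{proof}

We turn to lower bounds. The hard problems have two blocks of variables, $x=(z,y)\in\RR^3\times\RR^K$, where $K=(bT)^2$. Consider sample losses $H(x,\xi)$ with mean $h(x)$ and unbiased gradients. Start at $x_1=0$, and let $(q_t,p_t)$ be the momentum of the mini-batch gradients, formed as in \eqref{eq:scheme}. Write $\hat q=q/|q|$, with $\hat0=0$. The \emph{two-block iteration} is
\begin{equation}\label{eq:block}
x_{t+1}=x_t-v_t(\hat q_t,\hat p_t),\qquad
v_t=\begin{cases}\eta&\text{for Muon},\\ \eta(|q_t|+|p_t|)&\text{for spectral descent}.\end{cases}
\end{equation}
We call $H$ \emph{$\epsilon$-hard with constants $(\Lambda,\Delta,s)$} if the following hold:
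\begin{itemize}
\item $\nabla h$ is $\Lambda$-Lipschitz, $h(0)-\inf h\le\Delta$, and $\E|\nabla H(x,\xi)-\nabla h(x)|^2\le bs^2$ for all $x$;
\item with probability at least $1/2$, the iterates \eqref{eq:block} satisfy $|\nabla h(x_t)|\ge\epsilon/4$ for all $t\le T$.
\end{itemize}

\begin{lemma}\label{lem:lift}
Let $n\ge2$ and $m\ge2n(bT)^2$. Suppose that some $H$ is $\epsilon$-hard with constants $(L/2,R,\nu/2)$. Then there is a problem satisfying \eqref{eq:ass} on which \eqref{eq:scheme} has $\min_{t\le T}\|\nabla f(X_t)\|_*\ge\epsilon/4$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Let $k=\lfloor n/2\rfloor\ge n/3$. Let $J(z,y)$ be the block diagonal matrix with $k$ copies of the column $z$ and $k$ copies of the column $y$. Since $k(3+K)\le m$, we can pad it with zeros to size $m\times n$. Its columns are orthogonal. Hence $\|J(z,y)\|_*=k(|z|+|y|)$, and orthogonalizing it gives $J(\hat z,\hat y)$. The adjoint of the linear map $J$ satisfies $J^*J=kI$.

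Set $F(X,\xi)=H(J^*(X-X_1)/k,\xi)$, so that $\nabla F=J\nabla H/k$. By induction, $X_t=X_1+Jx_t$ and $B_t=J(q_t,p_t)/k$. In particular, $\|\nabla f(X_t)\|_*\ge|\nabla h(x_t)|$.

It remains to check \eqref{eq:ass}. We have $\|Jx/k\|_*\le\sqrt2|x|$, and by duality $|J^*X/k|\le\sqrt2\|X\|$. So $f$ is $L$-smooth. The gap is unchanged, and the Frobenius variance is at most $b\nu^2/(4k)\le\sigma^2$.
\end{proof}

We will prescribe the trajectories first and then fit a function to them. Call two triples $(x,g,\phi)$ and $(x',g',\phi')$ \emph{$M$-compatible} if
\[
|g'-g|\le M|x'-x|\qquad\text{and}\qquad\big|\phi'-\phi-\tfrac12\langle g+g',x'-x\rangle\big|\le M|x'-x|^2.
\]
Part (a) of the next lemma is a known form of Whitney's extension theorem. We include the convex envelope proof of \citet{azagra2018explicit}. The control of the infimum is as in \citet{drori2020complexity}.

\begin{lemma}\label{lem:interp}
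(a) Suppose that finitely many triples are pairwise $M$-compatible, and let $\Lambda\ge6M$ be positive. Then there is a function $h$ with $\Lambda$-Lipschitz gradient such that $h(x)=\phi$ and $\nabla h(x)=g$ for each triple. Moreover, $\inf h\ge\phi_*:=\min\{\phi-|g|^2/(2\Lambda)\}$, where the minimum is over the triples.

(b) Suppose that consecutive triples in a chain $(x_i,g_i,\phi_i)_{i=0}^r$ are $M$-compatible, and that $\sum_i|x_{i+1}-x_i|\le5|x_r-x_0|$. Then the first and last triples are $50M$-compatible.
\end{lemma}
\begin{proof}
(a) For a triple $P=(x,g,\phi)$, let
\[
Q_P^\pm(w)=\phi+\langle g,w-x\rangle\pm\tfrac\Lambda2|w-x|^2+\tfrac\Lambda2|w|^2.
\]
Take two triples $P,P'$, and put $r=|w-x|$ and $r'=|w-x'|$. Then
\begin{align*}
Q_{P'}^-(w)-Q_P^+(w)&=\phi'-\phi-\tfrac12\langle g+g',x'-x\rangle+\big\langle g'-g,w-\tfrac{x+x'}2\big\rangle-\tfrac\Lambda2(r^2+r'^2)\\
&\le\tfrac32M(r+r')^2-\tfrac\Lambda2(r^2+r'^2)\le0.
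\end{align*}
Let $Q$ be the convex envelope of $\min_PQ_P^+$, and put $h=Q-\frac\Lambda2|\cdot|^2$. The conjugate of $Q$ is $\max_P(Q_P^+)^*$, which is $\frac1{2\Lambda}$-strongly convex. So $\nabla Q$ is $\frac1{2\Lambda}$-cocoercive, and expanding the square shows that $\nabla h$ is $\Lambda$-Lipschitz. Each $Q_P^-$ is affine, so the display implies $Q_P^-\le Q\le Q_P^+$. This forces $h(x)=\phi$ and $\nabla h(x)=g$. The convex function $\phi_*+\frac\Lambda2|\cdot|^2$ also lies below every $Q_P^+$, and hence $h\ge\phi_*$.

(b) Let $S=\sum_i|x_{i+1}-x_i|$. Any two of the $g_i$ differ by at most $MS$. Sum the value conditions along the chain, and replace each $\frac12(g_i+g_{i+1})$ by $\frac12(g_0+g_r)$. The total error is at most $2MS^2\le50M|x_r-x_0|^2$.
\end{proof}

Three simple problems account for the easier regimes. Part (c) uses the familiar failure of sign methods under skewed noise; see \citet{karimireddy2019error} and, for Muon, the example of Do, Dereich and Jentzen restated in \citet[Lemma C.7]{litan2026last}.

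\begin{lemma}\label{lem:simple}
Let $\epsilon,\Lambda>0$. Put $\tilde v=\eta$ for Muon and $\tilde v=\eta\epsilon$ for spectral descent. There are $\epsilon$-hard problems with the following constants:
\begin{itemize}
\item[(a)] $(\Lambda,\ \epsilon^2/\Lambda+\epsilon\tilde vT,\ 0)$;
\item[(b)] $(\Lambda,\ \epsilon^2/\Lambda,\ 0)$, for Muon with $\Lambda\ge6\epsilon/\eta$;
\item[(c)] $(\Lambda,\ \epsilon^2/\Lambda,\ 3000\,\epsilon/\sqrt\alpha)$.
\end{itemize}
\end{lemma}
\begin{proof}
We use one coordinate of each block, so $z$ and $y$ are scalars here.

(a) Run \eqref{eq:block} on the linear function $\epsilon z$. The iterates, gradients and values form $0$-compatible triples, and the values are at least $-\epsilon\tilde vT$. Apply Lemma~\ref{lem:interp}(a).

(b) Replace all these values by zero. Distinct iterates are at least $\eta$ apart, so the triples are $(\epsilon/\eta)$-compatible. Apply Lemma~\ref{lem:interp}(a) again.

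(c) Take $h=\psi(z+y)$, where $\psi'(r)=\max\{0,\epsilon+\frac\Lambda2\min\{r,0\}\}$. This function has the stated smoothness and gap. Let $c_1=10^{-6}$ and $\pi=c_1\alpha/b$. To each of the two partial derivatives, add an independent copy of $2\epsilon(I/\pi-1)$, where $I$ is Bernoulli with mean $\pi$. The variance is at most $8b\epsilon^2/(c_1\alpha)$, as required. It suffices to show that the run on the linear function $\epsilon(z+y)$ keeps $z_t+y_t\ge0$ for all $t$, with probability at least $1/2$.

In that run, $q_t=\epsilon(A_t-\theta_t)$. Here $A_t=\frac2{c_1}\sum_{j=0}^{t-1}\beta^jn_{t-j}$, and the $n_t$ are i.i.d.\ binomial with mean $c_1\alpha$. Likewise $p_t=\epsilon(A_t'-\theta_t)$ for an independent copy $A'$. The increment of $z+y$ is $\tilde vD_t$. For Muon, $D_t=-(\sgn q_t+\sgn p_t)$. For spectral descent, this is multiplied by $|A_t-\theta_t|+|A_t'-\theta_t|$. For $t>t_1:=\lceil1/\alpha\rceil$ we have $\theta_t\in[\frac12,1]$, and therefore $D_t\ge1-W(A_t,A_t')$, where
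\[
W(A,A')=\one\{\max(A,A')>\tfrac14\}+10(A+A')\,\one\{\min(A,A')>\tfrac14\}.
\]
Indeed, $D_t\ge1$ if both arguments are at most $\frac14$, and $D_t\ge0$ if exactly one is. If neither is, then $D_t\ge-2(A_t+A_t'+2)\ge-10(A_t+A_t')$.

Extend the i.i.d.\ sequence $n_t$ to $t\le0$, and let $\bar A_t=\frac2{c_1}\sum_{j\ge0}\beta^jn_{t-j}\ge A_t$. Define $\bar A_t'$ in the same way. Then $\E\bar A_t=2$. Since the square root is subadditive and $\sqrt{n_t}\le n_t$,
\[
\PP(\bar A_t>\tfrac14)\le2\,\E\sqrt{\bar A_t}\le2\sqrt{2/c_1}\,\frac{c_1\alpha}{1-\sqrt\beta}\le4\sqrt{2c_1}.
\]
Thus $W_t=W(\bar A_t,\bar A_t')\ge W(A_t,A_t')$ is a nonnegative stationary sequence with $\E W_t\le42\cdot4\sqrt{2c_1}<\frac14$. For any nonnegative stationary sequence, the maximal ergodic inequality \citep[Section 6.2]{durrett2019probability} states that
\[
\PP\Big(\sup_{k\ge1}\frac1k\sum_{t=t_1+1}^{t_1+k}W_t>1\Big)\le\E W_1.
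\]
Also, with probability at least $1-4c_1$, we have $A_t=A_t'=0$ and hence $D_t>0$ for all $t\le t_1$. So all partial sums of $D_t$ are nonnegative with probability at least $1/2$.
\end{proof}

The next lemma is the main construction. In the $z$-block, a gradient of size $\epsilon$ rotates and mostly cancels in the momentum, so the objective decreases slowly. A rotating gradient is used for the same purpose by \citet{tao2026muon}. In the $y$-block, each noise sample hits an unused coordinate, as in the lower bound for SGD of \citet{drori2020complexity}. The new element is the interaction of the two blocks. A coordinate that has been hit climbs a small hill, which drains its momentum. The momentum of the $y$-block therefore stays small, but orthogonalization still moves this block at full speed. The climbing in $y$ then cancels the descent in $z$ over the whole horizon.

\begin{lemma}\label{lem:main}
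There is an absolute constant $C_0\ge6$ with the following property. Let $\epsilon>0$, and let $N$ be an integer with $1\le N\le1/\alpha$. Put $a=\epsilon\alpha N$, and let $\bar v=\eta$ for Muon and $\bar v=\eta a$ for spectral descent. Define
\[
\Lambda_0=\frac{C_0\epsilon}{N\bar v},\qquad \Delta_0=C_0\epsilon N\bar v.
\]
Then there are $\epsilon$-hard problems with the following constants:
\begin{itemize}
\item[(i)] $(\Lambda_0,\ (1+\alpha T)\Delta_0,\ 0)$;
\item[(ii)] $(\Lambda_0,\ \Delta_0,\ 0)$, if $\alpha N^2\le2$;
\item[(iii)] $(\Lambda_0,\ \Delta_0,\ C_0\epsilon\alpha^{3/2}N^2)$, if $\alpha N^2>2$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\ell=\epsilon/(N\bar v)$, and note that $a\le\epsilon$. We prescribe the momenta $(q_t,p_t)$, the gradients $g_t=(g_t^z,g_t^y)$ and the values $\phi_t$, and then interpolate. No hidden constant depends on $C_0$, which is chosen last.

\medskip\noindent\emph{Step 1: the $z$-block.}
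Identify $\RR^3$ with $\RR\times\mathbb C$, and let $\chi(r)=\min\{1,\max\{0,r\}\}$. Starting from $r_0=\omega_0=0$, define
\begin{gather*}
r_t-r_{t-1}=\epsilon\alpha\beta^{t-1}\chi(3-t/N),\qquad \omega_t-\omega_{t-1}=\chi(t/N-1)/N,\\
q_t=r_t\,(1,e^{\mathrm i\omega_t}),\qquad g_t^z=\frac{q_t-\beta q_{t-1}}\alpha=q_{t-1}+\frac{q_t-q_{t-1}}\alpha.
\end{gather*}
Thus $r_t=\epsilon\theta_t$ for $t\le2N$, and $r_t=r_{t-1}$ for $t\ge3N$. We have $0<r_t\le3a$ for $t\ge1$. By \eqref{eq:theta}, $r_t\ge a/2$ for $t\ge N$.

The first and second differences of $r_t$ are bounded by $a/N$ and $2a/N^2$. Those of $e^{\mathrm i\omega_t}$ are bounded by $1/N$ and $2/N^2$. So those of $q_t$ are $\mathcal O(a/N)$ and $\mathcal O(a/N^2)$. This gives
\begin{equation}\label{eq:z1}
|g_t^z|\lesssim\epsilon,\qquad |g_{t+1}^z-g_t^z|\lesssim\epsilon/N.
\end{equation}
For $t\le N$, the vector $g_t^z=\epsilon(1,1)$ is constant. For $t\le2N$, its first coordinate is $\epsilon$. For $t>2N$, its component along $(0,\mathrm ie^{\mathrm i\omega_{t-1}})$ is $r_t\sin(1/N)/\alpha\ge\epsilon/4$. Hence $|g_t^z|\ge\epsilon/4$ for all $t\ge1$. Finally, for $t\ge3N$,
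\begin{equation}\label{eq:z2}
\langle g_t^z,\hat q_t\rangle=\sqrt2\,r_t\Big(1+\frac{\beta(1-\cos(1/N))}{2\alpha}\Big)\le5a+\frac{2\epsilon}N.
\end{equation}

\medskip\noindent\emph{Step 2: the $y$-block.}
In cases (i) and (ii) there is no noise, and we set $p_t=g_t^y=0$. In case (iii), let $\delta=1/(\alpha N^2)$. Then $\alpha\le\delta<\frac12$ and $a\delta=\epsilon/N$. Put $\kappa=\beta(1-\delta)$, so that $(1-\delta)^2\le\kappa\le1-\delta$. For $j\ge0$, define
\[
w_j=(1+j\delta)\kappa^j,\qquad d_j=\frac{j\delta^2\kappa^j}{1-\delta}.
\]
These describe the momentum and the gradient of a coordinate $j$ steps after it is hit. We have $w_0=1$ and $d_0=0$. Direct substitution, together with $1-\kappa\le2\delta$, gives
\begin{equation}\label{eq:wd}
w_{j+1}=\beta w_j-d_{j+1},\qquad 0\le d_j\le2\delta w_j,\qquad |d_{j+1}-d_j|\le4\delta^2w_j.
\end{equation}
We also need the two sums
\begin{equation}\label{eq:sums}
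\sum_{j\ge0}w_j^2\le1+\frac1\delta\int_0^\infty(1+r)^2e^{-2r}\,dr\le\frac2\delta,\qquad
\sum_{j\le2/\delta}d_jw_j\ge2^{-16}.
\end{equation}
For the second, note that at least $1/(2\delta)$ integers $j$ lie in $[1/\delta,2/\delta]$. Each has $\kappa^j\ge(1-\delta)^{4/\delta}\ge2^{-8}$, and so $d_jw_j\ge2^{-15}\delta$.

Let $s=2^{19}a/\sqrt\delta=2^{19}\epsilon\alpha^{3/2}N^2$. A sample $\xi$ is a uniformly random coordinate vector of $\RR^K$, multiplied by $s\sqrt b$ and by an independent fair sign. Let $\zeta_t$ be the average of the batch at time $t$. Call an outcome \emph{clean} if the $bT$ samples hit distinct coordinates. This has probability at least $1-\binom{bT}2/K\ge\frac12$. On a clean outcome the $\zeta_t$ have disjoint supports, and each has $b$ nonzero entries $\pm s/\sqrt b$. In particular, $|\zeta_t|=s$.

The noise will act from time $t_0$ on, where $t_0=1$ for Muon and $t_0=3N$ for spectral descent. For each clean outcome and $t\le T$, define
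\[
p_t=\alpha\sum_{j=0}^{t-t_0}w_j\zeta_{t-j},\qquad g_t^y=-\sum_{j=0}^{t-t_0}d_j\zeta_{t-j},
\]
with empty sums equal to zero. By \eqref{eq:wd},
\begin{equation}\label{eq:prec}
p_t=\beta p_{t-1}+\alpha\big(g_t^y+\one\{t\ge t_0\}\zeta_t\big).
\end{equation}
The norm $|p_t|=\alpha s(\sum_{j\le t-t_0}w_j^2)^{1/2}$ is nondecreasing in $t$ and does not depend on the outcome. By \eqref{eq:wd} and \eqref{eq:sums},
\begin{equation}\label{eq:y1}
|p_t|\lesssim\frac{a\alpha}\delta\le a,\qquad
|g_t^y|\le\frac{2\delta}\alpha|p_t|\lesssim\epsilon,\qquad
|g_{t+1}^y-g_t^y|\le\frac{4\delta^2}\alpha|p_t|\lesssim\frac\epsilon N.
\end{equation}
For $t\ge t_0$, the quantity
\begin{equation}\label{eq:y2}
-\langle g_t^y,\hat p_t\rangle=s\,\frac{\sum_{j\le t-t_0}d_jw_j}{\big(\sum_{j\le t-t_0}w_j^2\big)^{1/2}}
\end{equation}
is nonnegative and does not depend on the outcome either. Once $t\ge t_0+2/\delta$, it is at least $2^{-16}s\sqrt{\delta/2}\ge5a$.

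\medskip\noindent\emph{Step 3: iterates and values.}
Define $v_t$ and $x_t$ from $(q_t,p_t)$ by \eqref{eq:block}. Then $0<v_t\lesssim\bar v$ for all $t$, and $v_t\ge\bar v/2$ for $t\ge N$. Also $v_t\le|x_{t+1}-x_t|\le\sqrt2v_t$. Set $\phi_1=0$ and
\[
\phi_{t+1}=\phi_t+\langle g_t,x_{t+1}-x_t\rangle+24\ell v_t^2.
\]
None of $v_t$, $z_t$ and $\phi_t$ depends on the outcome.

Each step with $t<3N$ decreases $\phi_t$ by at most $\mathcal O(\epsilon\bar v)$. For $t\ge3N$ we have $24\ell v_t\ge12\epsilon/N$, so \eqref{eq:z2} gives
\[
\phi_{t+1}-\phi_t\ge v_t\Big(\frac{10\epsilon}N-5a-\langle g_t^y,\hat p_t\rangle\Big).
\]
In all cases, such a step decreases $\phi_t$ by at most $\mathcal O(a\bar v)=\mathcal O(\alpha\epsilon N\bar v)$. In case (ii) there is no decrease, because $a\le2\epsilon/N$. In case (iii) there is no decrease once $t\ge3N+2/\delta$, by \eqref{eq:y2}. At most $3/\alpha$ steps have $3N\le t<3N+2/\delta$. We conclude that
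\begin{equation}\label{eq:gap}
-\min_{t\le T}\phi_t\lesssim\begin{cases}(1+\alpha T)\,\epsilon N\bar v&\text{in case (i)},\\ \epsilon N\bar v&\text{in cases (ii) and (iii)}.\end{cases}
\end{equation}

\medskip\noindent\emph{Step 4: compatibility.}
We claim that the triples $P_t=(x_t,g_t,\phi_t)$, over all $t\le T$ and all clean outcomes, are pairwise $\mathcal O(\ell)$-compatible. In cases (i) and (ii) there is just one outcome.

First take consecutive times in one outcome. If $v_t\ge\bar v/2$, then \eqref{eq:z1} and \eqref{eq:y1} give $|g_{t+1}-g_t|\lesssim\epsilon/N\le2\ell v_t$. Otherwise the method is spectral descent and $t<N$, so $g_{t+1}=g_t$. The value condition then follows from the definition of $\phi_{t+1}$.

Next take one time $t$ and two outcomes, in case (iii). The triples can differ only in $(y_t,g_t^y)$, and they coincide if $t\le t_0$. So let $t>t_0$. For $i\ge t_0$, put $\gamma_i=v_i/|p_i|$. This equals $\eta/|p_i|$ for Muon. For spectral descent it equals $\eta(1+|q_i|/|p_i|)$, and $|q_i|$ is constant for $i\ge3N$. In both cases $\gamma_i$ is nonincreasing, and \eqref{eq:y1} gives
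\[
\alpha\gamma_i\gtrsim\bar v\delta/a=\delta^2/\ell.
\]
Summing the updates $y_{i+1}=y_i-\gamma_ip_i$, we obtain
\[
y_t=-\sum_{j=0}^{t-t_0}Y_j\zeta_{t-j},\qquad Y_j=\alpha\sum_{i=0}^{j-1}\gamma_{t-j+i}\,w_i.
\]
For $0\le j<t-t_0$, the monotonicity of $\gamma$ and \eqref{eq:wd} imply
\[
Y_{j+1}-Y_j=\alpha\gamma_{t-1}w_j+\alpha\sum_{i=0}^{j-1}(\gamma_{t-j-1+i}-\gamma_{t-j+i})w_i
\ge\alpha\gamma_{t-1}w_j\gtrsim\frac{|d_{j+1}-d_j|}\ell.
\]
Since $Y_0=d_0=0$, there is an odd, piecewise linear, $\mathcal O(\ell)$-Lipschitz function $\psi:\RR\to\RR$ with $\psi(Y_js/\sqrt b)=d_js/\sqrt b$ for $0\le j\le t-t_0$. It does not depend on the outcome. Let
\[
\Psi(y)=\sum_{i=1}^K\int_0^{y^{(i)}}\psi(r)\,dr.
\]
The gradient of $\Psi$ is $\mathcal O(\ell)$-Lipschitz, and $\nabla\Psi(y_t)=g_t^y$ on every clean outcome. The vectors $y_t$ of two clean outcomes differ by a signed permutation, so $\Psi$ takes the same value at both. The two triples also share the value $\phi_t$. Their compatibility therefore follows from the smoothness of $\Psi$.

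Finally, take $P_t$ from one outcome and $P_{t'}'$ from any outcome, with $t\le t'$. Join them by the chain $P_t,P_{t+1},\dots,P_{t'},P_{t'}'$, and put $D=|x_t-x_{t'}'|$. Step $i$ decreases the first coordinate of $z$ by $v_i/\sqrt2$, in every outcome. So the chain from $P_t$ to $P_{t'}$ has length at most $\sqrt2\sum_{i=t}^{t'-1}v_i\le2D$. By the triangle inequality, the last link has length at most $3D$. Lemma~\ref{lem:interp}(b) proves the claim.

\medskip\noindent\emph{Step 5: the problem.}
For large $C_0$, Lemma~\ref{lem:interp}(a) gives an interpolating function $h$ with $\Lambda_0$-Lipschitz gradient. Its gap is as stated, by \eqref{eq:gap} and $|g_t|^2/\ell\lesssim\epsilon N\bar v$. In cases (i) and (ii), take $H=h$. In case (iii), take
\[
H(x,\xi)=h(x)+\langle\xi,y\rangle\Big(1-\sum_{t<t_0,\ t\le T}\big(1-|x-x_t|^2/\varrho^2\big)_+^2\Big).
\]
For Muon the sum is empty. For spectral descent, the centers $x_t$ are deterministic and have $y_t=0$. Choose $\varrho>0$ so small that the balls of radius $\varrho$ around them are disjoint and contain no other prescribed iterate.

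The noise $\nabla H-\nabla h$ has mean zero. It vanishes at the centers and equals $(0,\xi)$ outside the balls. Inside a ball, write $r=|x-x_t|^2/\varrho^2$. Since $|y|\le|x-x_t|$, the noise there has norm at most $(1+4r(1-r))|\xi|\le2|\xi|$. So the variance is at most $b(2s)^2$, which is as stated if $C_0\ge2^{20}$.

By the definition of $g_t^z$, by \eqref{eq:prec} and by induction on $t$, the iteration follows the prescribed trajectory on every clean outcome. Along it, $|\nabla h(x_t)|\ge|g_t^z|\ge\epsilon/4$.
\end{proof}

\begin{theorem}\label{thm:muon-low}
Let $L,R,\eta>0$, $\sigma\ge0$, $\beta\in[0,1)$ and $b,T\ge1$. Let $n\ge2$ and $m\ge2n(bT)^2$. There is a problem satisfying \eqref{eq:ass} on which, with probability at least $1/2$, Muon has
\[
\min_{t\le T}\|\nabla f(X_t)\|_*\gtrsim\min\{\sqrt{LR},\EM\}.
\]
\end{theorem}
\begin{proof}
Let $E$ be the largest of the five terms of $\EM$ in \eqref{eq:short}. Put $\epsilon=c\min\{\sqrt{LR},E\}$, where $c>0$ is a sufficiently small absolute constant. By Lemma~\ref{lem:lift}, we need an $\epsilon$-hard problem with constants at most $(L/2,R,\nu/2)$. Note that $\epsilon^2/L\le c^2R$. We always use Lemma~\ref{lem:simple} with $\Lambda=L/2$.

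If $E=\rho$, then $\epsilon\eta T\le cR$, and Lemma~\ref{lem:simple}(a) suffices. If $E=\bar\nu$, then $\epsilon/\sqrt\alpha\le c\nu$, and Lemma~\ref{lem:simple}(c) suffices.

In the other three cases $E\le\lambda$, because $\rho,\bar\nu\le E$. Let $N_*=2C_0\epsilon/(L\eta)$, so that $N_*\le2C_0c/\alpha$. If $N_*\le1$, then Lemma~\ref{lem:simple}(b) suffices. Otherwise, take $N=\lceil N_*\rceil\le2N_*\le1/\alpha$ in Lemma~\ref{lem:main}. This gives $\Lambda_0\le L/2$ and $\Delta_0\le4C_0^2\epsilon^2/L\le R$.
\begin{itemize}
\item If $E=\sqrt{LR/(\alpha T)}$, then $(1+\alpha T)\Delta_0\le8C_0^2c^2R\le R$. Use case (i).
\item If $E=L\eta/\sqrt\alpha$, then $\alpha N^2\le16C_0^2c^2\le2$. Use case (ii).
\item If $E=(L\eta)^{2/3}\nu^{1/3}/\sqrt\alpha$, then
\[
C_0\epsilon\alpha^{3/2}N^2\le\frac{16C_0^3\epsilon^3\alpha^{3/2}}{(L\eta)^2}\le16C_0^3c^3\nu\le\frac\nu2.
\]
Use case (ii) or (iii), according to the size of $\alpha N^2$.\qedhere
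\end{itemize}
\end{proof}

\begin{remark}\label{rem:muon}
Fix $n\ge2$, $b$ and $L,R,\sigma>0$, and let $\eta$ and $\beta$ depend on $T$. By Theorems~\ref{thm:muon-up} and~\ref{thm:muon-low}, the worst-case error of Muon, taken over all $m$, tends to zero if and only if
\[
\eta T\to\infty,\qquad(1-\beta)T\to\infty,\qquad\beta\to1,\qquad\frac{\eta^{4/3}}{1-\beta}\to0.
\]
The problem that forces the last condition has bounded, symmetric noise that does not depend on $X$. In particular, each of its sample losses is $L$-smooth.
\end{remark}

\section{Worst-case error of spectral descent}

We now take $v_t=\eta u_t$ in \eqref{eq:scheme}, keeping the assumptions \eqref{eq:ass} and the notation of Section~\ref{sec:muon}. The step length is now random and unbounded, so the upper bound works with second moments.

\begin{theorem}\label{thm:sd-up}
Under \eqref{eq:ass}, spectral descent with any $0<\eta\le1/L$, $\beta\in[0,1)$ and $b\ge1$ satisfies
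\[
\frac1T\sum_{t=1}^T\E\|\nabla f(X_t)\|_*^2\lesssim\ES^2\qquad\text{for }T\ge1/\alpha.
\]
For every $T\ge1$, it satisfies $\E\min_{t\le T}\|\nabla f(X_t)\|_*^2\lesssim\min\{LR,\ES^2\}$.
\end{theorem}
\begin{proof}
Let $\tau=\lceil1/(4\eta L)\rceil$, $k_t=\min\{t,\tau\}$ and $\pi_t=\theta_{k_t}/\theta_\tau\le1$. Write $e_t=e_{t,k_t}$. Multiply the first inequality of \eqref{eq:window} by $u_t$, and use $u_te_t\le u_t^2/(4\pi_t)+\pi_te_t^2$. We claim that this gives
\begin{equation}\label{eq:sd1}
u_t\langle g_t,O_t\rangle\ge\frac{u_t^2-\beta^\tau u_tu_{t-\tau}}{\theta_\tau}-\frac{u_t^2}4-\pi_te_t^2.
\end{equation}
For $t\ge\tau$ this is immediate. For $t<\tau$ the delayed terms vanish, and the coefficient of $u_t^2$ is $(1-\theta_\tau/4)/\theta_t\ge1/\theta_\tau-1/4$.

Lemma~\ref{lem:window} gives $\pi_t\E Z_{t,k_t}^2\le\nu^2\alpha/\theta_\tau\le\nu^2(\alpha+4\eta L)$. Since $L\eta(\tau-1)\le\frac14$, it follows that
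\[
\frac1T\sum_{t=1}^T\pi_t\E e_t^2\le2\nu^2(\alpha+4\eta L)+\frac18[u]_2^2.
\]
Now sum \eqref{eq:sd1}, using $\sum_tu_tu_{t-\tau}\le\sum_tu_t^2$, and compare with \eqref{eq:descent}. As $\eta L\le1$, we get
\[
\Big(1-\frac14-\frac18\Big)[u]_2^2-2\nu^2(\alpha+4\eta L)\le\frac1T\sum_{t=1}^T\E\big[u_t\langle g_t,O_t\rangle\big]\le\rho+\frac12[u]_2^2.
\]
Rearranging yields
\begin{equation}\label{eq:sd2}
[u]_2^2\le8\rho+16(1+4\lambda)\bar\nu^2.
\end{equation}

For $T\ge1/\alpha$, apply Lemma~\ref{lem:landau} with $N=\lceil1/(\alpha\sqrt{1+\lambda})\rceil$. Both $1/(\alpha N)$ and $L\eta(N-1)$ are at most $\sqrt{1+\lambda}$. Therefore
\begin{equation}\label{eq:sd3}
[g]_2^2\lesssim(1+\lambda)\big([u]_2^2+\bar\nu^2+\rho\big).
\end{equation}
With \eqref{eq:sd2}, this gives $[g]_2^2\lesssim(1+\lambda)\rho+(1+\lambda)^2\bar\nu^2\lesssim\ES^2$. The second claim follows because $\|g_1\|_*^2\le2LR$, and because $\ES^2\ge LR$ when $T<1/\alpha$.
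\end{proof}

\begin{theorem}\label{thm:sd-low}
Let $L,R>0$, $0<\eta\le1/L$, $\sigma\ge0$, $\beta\in[0,1)$ and $b,T\ge1$. Let $n\ge2$ and $m\ge2n(bT)^2$. There is a problem satisfying \eqref{eq:ass} on which, with probability at least $1/2$, spectral descent has
\[
\min_{t\le T}\|\nabla f(X_t)\|_*^2\gtrsim\min\{LR,\ES^2\}.
\]
\end{theorem}
\begin{proof}
If $\lambda\le8C_0$, let $E^2=\max\{\rho,\bar\nu^2\}$. Otherwise, let $E^2=\max\{\lambda\rho,\lambda^2\bar\nu^2\}$. In both cases $E\gtrsim\ES$. Put $\epsilon=c\min\{\sqrt{LR},E\}$ for a small absolute constant $c>0$. As before, we need an $\epsilon$-hard problem with constants at most $(L/2,R,\nu/2)$.

Suppose that $\lambda\le8C_0$. If $E^2=\rho$, then $\eta\epsilon^2T\le c^2R$, and Lemma~\ref{lem:simple}(a) suffices. If $E=\bar\nu$, then Lemma~\ref{lem:simple}(c) suffices.

Suppose that $\lambda>8C_0$. Let $N_*=\sqrt{2C_0/(\alpha\eta L)}\ge1$, and take $N=\lceil N_*\rceil$ in Lemma~\ref{lem:main}. This is allowed, because $N\le2N_*=\alpha^{-1}\sqrt{8C_0/\lambda}\le1/\alpha$. We have $2C_0\le\eta L\,\alpha N^2\le8C_0$. In particular $\alpha N^2>2$, and
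\[
\Lambda_0=\frac{C_0}{\eta\alpha N^2}\le\frac L2,\qquad \Delta_0=C_0\eta\epsilon^2\alpha N^2\le\frac{8C_0^2\epsilon^2}L\le R.
\]
If $E^2=LR/(\alpha T)$, then $(1+\alpha T)\Delta_0\le16C_0^2c^2R\le R$, and we use case (i). Otherwise $E=L\eta\nu/\sqrt\alpha$, and we use case (iii), whose noise level is
\[
C_0\epsilon\alpha^{3/2}N^2\le\frac{8C_0^2\epsilon\sqrt\alpha}{\eta L}\le8C_0^2c\,\nu\le\frac\nu2.\qedhere
\]
\end{proof}

\begin{remark}
Let $n\ge2$ and $\eta\le1/L$, take the worst case over $m$, and let $T\to\infty$. When $R$ is large enough that the cap $LR$ is inactive, the floor of the mean squared gradient norm is of order
\[
\frac{n\sigma^2}b\Big(1-\beta+\frac{\eta^2L^2}{1-\beta}\Big).
\]
So the floor $\mathcal O(n\sigma^2/b)$ of \citet[Theorem 3.1]{li2025note} extends to all $\beta<1$ under the condition $\eta\lesssim\sqrt{1-\beta}/L$, and this condition is necessary. For a given $\eta$, the floor is smallest when $1-\beta$ is of order $\eta L$. This is the single time scale of \citet{ghadimi2020single}. The criterion of Remark~\ref{rem:muon} holds for spectral descent with $\eta^2$ in place of $\eta^{4/3}$.
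\end{remark}

\begin{remark}
Theorem~\ref{thm:sd-low} fails for $n=1$, where $u_tO_t=B_t$ and the method is SGD with momentum. In that case
\[
\E\langle G_t-g_t,B_t\rangle=\alpha\E|G_t-g_t|^2\le\bar\nu^2,\qquad
\sum_{t=1}^T\langle G_t,B_t\rangle\ge\sum_{t=1}^T\frac{u_t^2-\beta u_tu_{t-1}}\alpha\ge\sum_{t=1}^Tu_t^2.
\]
For $\eta\le1/L$, \eqref{eq:descent} then gives $[u]_2^2\le2\rho+2\bar\nu^2$. By \eqref{eq:sd3}, the floor is $\mathcal O((1-\beta+\eta L)\sigma^2/b)$, which stays bounded as $\beta\to1$. This Euclidean bound is thus false for matrices with just two columns, so the difficulty noted in \citet[Remark 3.1]{li2025note} is more than a lost dimension factor.
\end{remark}

\begin{remark}
Section 3 of \citet{li2025note} bounds the variance in the nuclear norm, which is stronger than \eqref{eq:ass}. Our upper bounds apply there unchanged. The lifted noise in Lemma~\ref{lem:lift} has nuclear variance at most twice the Euclidean variance of the two-block noise. So the lower bounds hold under that assumption with $\nu=\sigma/\sqrt b$. The dependence on $\eta$, $\beta$, $b$ and $T$ is therefore the same, but we do not determine the power of $n$ in that model. We also leave open whether the last terms of \eqref{eq:EM} and \eqref{eq:ES} are attained when $m$ stays fixed as $T$ grows.
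\end{remark}

\begin{thebibliography}{99}

\bibitem[Azagra et al.(2018)]{azagra2018explicit}
D.~Azagra, E.~Le~Gruyer, and C.~Mudarra.
Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces.
\emph{Journal of Functional Analysis}, 274(10), 2018.

\bibitem[Bernstein and Newhouse(2024)]{bernstein2024old}
J.~Bernstein and L.~Newhouse.
Old optimizer, new norm: An anthology.
arXiv:2409.20325, 2024.

\bibitem[Chen et al.(2024)]{chen2024lion}
L.~Chen, B.~Liu, K.~Liang, and Q.~Liu.
Lion secretly solves constrained optimization: As Lyapunov predicts.
In \emph{International Conference on Learning Representations}, 2024.

\bibitem[Cutkosky and Mehta(2020)]{cutkosky2020momentum}
A.~Cutkosky and H.~Mehta.
Momentum improves normalized SGD.
In \emph{International Conference on Machine Learning}, 2020.

\bibitem[Drori and Shamir(2020)]{drori2020complexity}
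Y.~Drori and O.~Shamir.
The complexity of finding stationary points with stochastic gradient descent.
In \emph{International Conference on Machine Learning}, 2020.

\bibitem[Durrett(2019)]{durrett2019probability}
R.~Durrett.
\emph{Probability: Theory and Examples}.
Cambridge University Press, fifth edition, 2019.

\bibitem[Ghadimi et al.(2020)]{ghadimi2020single}
S.~Ghadimi, A.~Ruszczy\'nski, and M.~Wang.
A single timescale stochastic approximation method for nested stochastic optimization.
\emph{SIAM Journal on Optimization}, 30(1):960--979, 2020.

\bibitem[Gruntkowska et al.(2025)]{gruntkowska2025error}
K.~Gruntkowska, A.~Gaponov, Z.~Tovmasyan, and P.~Richt\'arik.
Error feedback for Muon and friends.
arXiv:2510.00643, 2025.

\bibitem[H\"ubler et al.(2026)]{hubler2026free}
F.~H\"ubler, T.~Pethick, and S.~Sra.
Free heavy-tailed lunch for Muon: A theoretical justification of empirical success.
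arXiv:2606.14560, 2026.

\bibitem[Jordan et al.(2024)]{jordan2024muon}
K.~Jordan, Y.~Jin, V.~Boza, J.~You, F.~Cesista, L.~Newhouse, and J.~Bernstein.
Muon: An optimizer for hidden layers in neural networks.
\url{https://kellerjordan.github.io/posts/muon/}, 2024.

\bibitem[Karimireddy et al.(2019)]{karimireddy2019error}
S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich, and M.~Jaggi.
Error feedback fixes SignSGD and other gradient compression schemes.
In \emph{International Conference on Machine Learning}, 2019.

\bibitem[Li and Hong(2025)]{li2025note}
J.~Li and M.~Hong.
A note on the convergence of Muon.
arXiv:2502.02900, 2025.

\bibitem[Li and Tan(2026)]{litan2026last}
P.~Li and V.~Y.~F. Tan.
Last-iterate stationarity of Muon with finitely many Newton--Schulz iterations.
arXiv:2610.34158, 2026.

\bibitem[Maddison et al.(2018)]{maddison2018hamiltonian}
C.~J. Maddison, D.~Paulin, Y.~W. Teh, B.~O'Donoghue, and A.~Doucet.
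Hamiltonian descent methods.
arXiv:1809.05042, 2018.

\bibitem[Shen et al.(2025)]{shen2025convergence}
W.~Shen, R.~Huang, M.~Huang, C.~Shen, and J.~Zhang.
On the convergence analysis of Muon.
arXiv:2505.23737, 2025.

\bibitem[Shulgin et al.(2026)]{shulgin2026deriving}
E.~Shulgin, D.~von R\"utte, T.~H. Zhang, N.~Ajroldi, B.~Sch\"olkopf, and A.~Orvieto.
Deriving hyperparameter scaling laws via modern optimization theory.
arXiv:2603.15958, 2026.

\bibitem[Tao et al.(2026)]{tao2026muon}
H.~Tao, D.~Yu, D.~Zou, and L.~Zhang.
When and why Muon wins: A complexity-theoretic separation from SGD.
arXiv:2611.41906, 2026.

\bibitem[Zhang and Lin(2026)]{zhang2026tight}
J.~Zhang and T.~Lin.
Tight complexity of Muon under heavy-tailed noise.
arXiv:2605.18528, 2026.

\end{thebibliography}

\end{document}
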